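\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\Large The Informativeness of Long Panels under Dynamic Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Date-by-date bounds on the average treatment effect on the treated survivors (ATETS) become vacuous once survivors are rare. This paper studies all dates together. A long observational panel with binary outcomes and finite covariates is combined with a short experiment under internal validity, external validity and latent unconfoundedness. The dependence between treated and untreated outcomes is unrestricted.

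We prove three results. First, bounds that trim a \emph{forecast} of the untreated outcome hold up to a mean squared error across dates of order $\log^2(e/S)/m$. Here $S$ is the final share of survivors and the forecasts are built from $m$ sampled dates. No model of the dynamics is needed. Second, if $S$ stays away from zero, all bounds that are valid at almost every date asymptotically contain bounds of this form. Third, suppose that survivors vanish, that their hazard times their cumulative hazard has a limit $\gamma$, and that untreated outcomes follow a finite mixture of Markov chains with positive transition probabilities. We find the exact limit of the sharp bounds on the time-averaged ATETS. It is informative if and only if $\gamma<\infty$, which for Weibull survival means a shape parameter of at most $1/2$.
\end{abstract}

\section{Introduction}

An evaluation of a job training program should say what the program does, years later, for the people it did not move into work at first. Randomization does not answer this question. The people who remain unemployed under treatment need not resemble those who remain unemployed without it (Ham and LaLonde, 1996). This is the problem of dynamic selection.

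Vikstr\"om, Ridder and Weidner (2018) defined the average treatment effect on the treated survivors (ATETS) and bounded it with a long experiment. Park and Sasaki (2024) replaced the long experiment by a short one combined with long-term observational data, using the latent unconfoundedness condition of Athey, Chetty and Imbens (2020). Both papers bound the effect one date at a time. Without model restrictions, such bounds say nothing when survivors are rare. Park and Sasaki obtain point identification only under a condition of no state dependence, which they consider implausible.

Long-term data, however, usually come as a panel with many dates. The upper bound on the survivors' untreated employment rate at one date is attained when they are exactly the people who would have been employed at that date. The same people cannot be the lucky ones at every date. We ask how much this fact reveals about the ATETS, under the assumptions of Park and Sasaki applied to the whole panel. The answer has three parts.

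First, at most dates selection can act only on the predictable part of the untreated outcome. Theorem \ref{thm:main} trims a forecast of that outcome in place of the outcome itself. For every data generating process, the resulting bounds have mean squared error across dates of order at most $\log^2(e/S)/m$, where $S$ is the final survivor share and $m$ is the number of dates sampled for the forecasts. These bounds can be a single point when the sharp bounds at each date are vacuous.

Second, nothing more can be learned in this sense. If $S$ stays away from zero, any bounds that are valid at almost every date asymptotically contain forecast bounds (Corollary \ref{cor:complete}). If survivor shares are also interior in each covariate--treatment cell, the ATETS is point identified at almost every date exactly when untreated outcomes at two random dates become uncorrelated within cells (Corollary \ref{cor:point}). Of the two sources of persistence distinguished by Heckman (1981), permanent heterogeneity obstructs identification and fading state dependence does not.

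Third, when survivors vanish there is a threshold on how fast they may do so. For finite mixtures of Markov chains with positive transition probabilities, Theorem \ref{thm:threshold} gives the exact limit of the sharp bounds on the time-averaged ATETS. The survival curve enters only through the limit $\gamma$ of the hazard times the cumulative hazard, assumed to exist. With a single chain, the ATETS is point identified in the limit if $\gamma=0$. The limiting bounds form an explicit informative interval if $0<\gamma<\infty$, and they are vacuous if $\gamma=\infty$.

These results concern most dates, or an average over dates. They do not improve the sharp bounds at one prespecified date. They are identification results, and we do not study sampling error.

Several earlier ideas enter the analysis. First, trimming bounds are due to Horowitz and Manski (1995) and Lee (2009). That pointwise bounds need not be jointly attainable is known from Cross and Manski (2002) and Firpo and Ridder (2019). Second, R\'enyi (1958) showed that a mixing sequence becomes independent of any \emph{one fixed} event. The quantitative form for independent coins is the level-one inequality, with a single logarithm (Talagrand, 1996; Impagliazzo, Moore and Russell, 2014). D'Amour et al.\ (2021) use related covariance and entropy bounds to study overlap. Conditioning on a few random coordinates is borrowed from Montanari (2008). Dynamic selection differs from these settings because the conditioning event shrinks over time. This produces the second logarithm and the threshold which, with the optimality of forecast bounds, appear to be new.

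Finally, Obradovi\'c (2026) shows that a short experiment adds nothing about long-term average effects without some assumption linking the periods. Imbens et al.\ (2025) replace latent unconfoundedness by proxy conditions. Section \ref{sec:noLU} gives a version of our first result that needs no such assumption when the experiment stops at a random date. It draws on merging of opinions (Blackwell and Dubins, 1962) and on prediction at a random time (Drucker, 2013; Qiao and Valiant, 2019).

\section{The Baseline Setup}

Let $W\in\{0,1\}$ be a treatment and $X$ a covariate with finitely many values. At date $t=1,\dots,T$, the potential record under treatment $w$ is $R_t(w)=(Y_t(w),D_t(w))\in\{0,1\}^2$. The outcome $Y_t(w)$, such as employment, is defined at every date. The survivor indicator $D_t(w)$ is nonincreasing in $t$. Write $R(w)=(R_1(w),\dots,R_T(w))$ and $R_t=R_t(W)$.

The experimental sample, $G=E$, reveals the distribution of $(X,W,R_1)$. The observational sample, $G=O$, reveals that of $(X,W,R_1,\dots,R_T)$. We call $C=(X,W)$ the \emph{cell}. It takes values in a finite set $\mathcal C$, and every cell has positive probability in both samples. Probabilities refer to $G=O$ unless stated otherwise.

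Let $\tau=\sum_tD_t(1)$, so that the treated survivors at date $t$ form the event $A_t=\{\tau\ge t\}$. Put $S_t=\P(A_t)$ and $s_t(c)=\P(A_t|C=c)$, and assume $S_T>0$. The ATETS at date $t$ is
\[
\theta_t=\E[Y_t(1)|A_t]-\psi_t,\qquad\text{where }\ \psi_t=\E[Y_t(0)|A_t].
\]
The choice $D_t=1-Y_1$ gives the parameter of Park and Sasaki. The choice $D_t=\prod_{u<t}(1-Y_u)$ gives the survivors of Vikstr\"om et al., provided that outcomes are still recorded after the first transition. One may also let $D_t$ indicate uninterrupted receipt of welfare.

We use the panel versions of the three assumptions of Park and Sasaki. Each is imposed for $w=0$ and $w=1$.

\begin{assumption}[Internal Validity]\label{ass:IV}
$W\indep R(w)\mid X,G=E$.
\end{assumption}
\begin{assumption}[External Validity]\label{ass:EV}
$G\indep R(w)\mid X$.
\end{assumption}
\begin{assumption}[Latent Unconfoundedness]\label{ass:LU}
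$W\indep R(w)\mid R_1(w),X,G=O$, and $\P(W=w|R_1(w),X)>0$ almost surely.
\end{assumption}

\section{One Date At A Time}

This section records the benchmark. Let $p_t(c)=\P(Y_t(0)=1|C=c)$.

\begin{proposition}\label{prop:bench}
Suppose that Assumptions \ref{ass:IV}--\ref{ass:LU} hold.
\\
(i) The laws of $(C,R(0))$ and $(C,R(1))$ are identified. Every coupling of $R(0)$ and $R(1)$ given $C$ is compatible with the data and the assumptions.
\\
(ii) The sharp bounds at date $t$ are
\[
\frac{\E[\max\{p_t(C)+s_t(C)-1,0\}]}{S_t}\le\psi_t\le\frac{\E[\min\{p_t(C),s_t(C)\}]}{S_t}.
\]
They equal $[0,1]$ whenever $s_t(c)\le\min\{p_t(c),1-p_t(c)\}$ for all $c$.
\end{proposition}

The proof is in Appendix \ref{app:bench}. Part (ii) is a conditional Fr\'echet--Hoeffding bound of a familiar kind (Tian and Pearl, 2000; Tabri, 2026). Because it conditions on the cell, it is at least as narrow as the bound of Park and Sasaki. Following them, we call bounds \emph{informative} if their width is less than one.

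By part (i), the first term of $\theta_t$ is identified, so we state results for $\psi_t$. Let $\Psi$ be the sharp identified set of the path $\psi=(\psi_1,\dots,\psi_T)$. It is the convex set of paths generated by the couplings in part (i). Sections \ref{sec:many}--\ref{sec:vanish} use the assumptions only through part (i), so they also apply to a long experiment.

\section{Many Dates Together}\label{sec:many}

This section constructs bounds that lie inside those of Proposition \ref{prop:bench} and still hold approximately at most dates.

Let $V\in[0,1]$ be a function of $(C,R(0))$, with conditional quantile function $q_V(\cdot|C)$. Its trimmed means are
\[
L_t[V]=\frac1{S_t}\E\int_0^{s_t(C)}q_V(u|C)\,du,\qquad
U_t[V]=\frac1{S_t}\E\int_{1-s_t(C)}^1q_V(u|C)\,du.
\]
They are identified, and every coupling satisfies
\begin{equation}\label{eq:trim}
L_t[V]\le\E[V|A_t]\le U_t[V].
\end{equation}
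Taking $V=Y_t(0)$ gives the benchmark. We take a forecast instead.

Fix $m\le T$. Split the dates into consecutive blocks $B_1,\dots,B_m$ whose sizes differ by at most one. Draw one date $t_j$ uniformly from each $B_j$, independently, and let $\E^*$ denote the average over these draws. For $t\in B_j$, define
\[
H_j=(C,Y_{t_1}(0),\dots,Y_{t_{j-1}}(0)),\qquad \mu_t=\E[Y_t(0)|H_j].
\]

\begin{definition}
The forecast bounds of order $m$ are $I_t^m=\big[\,\E^*L_t[\mu_t],\ \E^*U_t[\mu_t]\,\big]$.
\end{definition}

These intervals are nonrandom and identified.

\begin{theorem}\label{thm:main}
If Assumptions \ref{ass:IV}--\ref{ass:LU} hold, then for every $m\le T$ and every $\psi\in\Psi$,
\[
\frac1T\sum_{t=1}^T\dist(\psi_t,I_t^m)^2\le\frac4m\Big(1+\log_2\frac{S_1}{S_T}\Big)\log\frac{e}{S_T}.
\]
\end{theorem}

The proof, in Appendix \ref{app:main}, rests on a maximal inequality for forecast errors along shrinking events. The theorem requires no stationarity, mixing or Markov property. Survival under treatment may depend on the whole untreated path, including its future.

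For an example, let the $Y_t(0)$ be independent fair coins in each cell, and let $s_t(c)\le1/2$. The sharp bounds are $[0,1]$ at every date, whereas $I_t^m=\{1/2\}$. Taking $m=T$ shows that the number of dates with $|\psi_t-1/2|>\epsilon$ is $O(\epsilon^{-2}\log^2(e/S_T))$, however long the panel is.

The two logarithms have different sources. The factor $\log(e/S_T)$ limits how unusual the shocks of a group of share $S_T$ can be. The other factor counts the times the group is halved, since each halving permits a new round of selection. For the fixed survivors of Park and Sasaki, this factor equals one.

\section{Sharpness And Point Identification}

This section shows that forecast bounds exhaust what can be learned about almost every date.

\begin{definition}
A band $J=(J_1,\dots,J_T)$ is a list of closed intervals in $[0,1]$. Its error is $\delta(J)=\sup_{\psi\in\Psi}T^{-1}\sum_t\dist(\psi_t,J_t)$. A sequence of bands is valid at almost every date if $\delta(J)\to0$ as $T\to\infty$.
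\end{definition}

Equivalently, for each $\epsilon>0$, the fraction of dates missed by more than $\epsilon$ tends to zero uniformly over $\Psi$. In this section the distributions may change arbitrarily with $T$, while the set $\mathcal C$ stays fixed.

\begin{theorem}\label{thm:sharp}
If Assumptions \ref{ass:IV}--\ref{ass:LU} hold, then every band $J$ and every $m\le T$ satisfy
\[
\frac1T\sum_{t=1}^T\sup_{x\in I_t^m}\dist(x,J_t)\le N_m\,\delta(J),\qquad\text{where }N_m=m\big((2^{m-1})!\big)^{|\mathcal C|}.
\]
\end{theorem}

The constant is large, but it depends neither on $T$ nor on the distribution. This gives the following complete class result.

\begin{corollary}\label{cor:complete}
Suppose that Assumptions \ref{ass:IV}--\ref{ass:LU} hold and that $S_T$ stays away from zero.
\\
(i) For any $m_T\to\infty$ with $m_T\le T$, the bands $I^{m_T}$ are valid at almost every date.
\\
(ii) If bands $J$ are valid at almost every date, then there is $m_T\to\infty$ such that $T^{-1}\sum_t\sup_{x\in I_t^{m_T}}\dist(x,J_t)\to0$.
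\end{corollary}

We say that the ATETS is \emph{point identified at almost every date} if the diameter $\sup_{\psi,\psi'\in\Psi}T^{-1}\sum_t|\psi_t-\psi'_t|$ tends to zero.

\begin{corollary}\label{cor:point}
Suppose that Assumptions \ref{ass:IV}--\ref{ass:LU} hold. Suppose also that, for a fixed $\eta>0$, we have $\P(C=c)\ge\eta$ and $\eta\le s_t(c)\le1-\eta$ for all $c$ and all $t\ge2$. Then the ATETS is point identified at almost every date if and only if
\begin{equation}\label{eq:cov}
\frac1{T^2}\sum_{t,u=1}^T\big|\Cov(Y_t(0),Y_u(0)|C=c)\big|\to0\quad\text{for every }c.
\end{equation}
In that case $T^{-1}\sum_t|\psi_t-\psi_t^0|\to0$ uniformly over $\Psi$, where $\psi_t^0=\E[s_t(C)p_t(C)]/S_t$.
\end{corollary}

The proofs are in Appendices \ref{app:sharp} and \ref{app:point}. The no-state-dependence condition of Park and Sasaki makes potential outcomes at different dates independent, including outcomes under different treatments. Condition \eqref{eq:cov} involves only an identified distribution. It allows state dependence of any strength and order, as long as the dependence fades with the lag.

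\section{Vanishing Survivors}\label{sec:vanish}

This section lets the survivor share tend to zero and finds the limiting sharp bounds for the time average $\bar\psi_T=T^{-1}\sum_t\psi_t$. We now fix the laws of $(C,R(0))$ and $(C,R(1))$ on all dates $t\ge1$ and observe the first $T$ dates. Let
\[
h_t=1-S_{t+1}/S_t\qquad\text{and}\qquad\Lambda_t=\log(1/S_t)
\]
be the hazard and the cumulative hazard of the treated survivors.

\begin{assumption}[Regular Attrition]\label{ass:hazard}
$S_t>0$ for all $t$, $S_t\to0$, and $h_t\Lambda_t\to\gamma\in[0,\infty]$.
\end{assumption}
\begin{assumption}[Heterogeneity and State Dependence]\label{ass:markov}
In each cell, $(Y_t(0))_{t\ge1}$ is a mixture of Markov chains with transition matrices $P_1,\dots,P_r$, all of whose entries are positive. The mixture weights are positive. The weights and the initial distributions may depend on the cell.
\end{assumption}

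Neither assumption restricts the coupling. Let $\bar y_k$ be the stationary mean of chain $k$. Let $K_k(v)$ be the logarithm of the largest eigenvalue of the $2\times2$ matrix with entries $P_k(y,y')e^{vy'}$. For $0<\gamma<\infty$, the equation
\begin{equation}\label{eq:root}
K_k(\lambda)-\int_0^\lambda\frac{K_k(v)}v\,dv=\gamma
\end{equation}
has one negative root $\lambda_k^-$ and one positive root $\lambda_k^+$, as the proof below shows. Define
\[
[b_k^-,b_k^+]=
\begin{cases}
\{\bar y_k\}&\text{if }\gamma=0,\\[2pt]
\big[K_k(\lambda_k^-)/\lambda_k^-,\ K_k(\lambda_k^+)/\lambda_k^+\big]&\text{if }0<\gamma<\infty,\\[2pt]
[0,1]&\text{if }\gamma=\infty.
\end{cases}
\]

\begin{theorem}\label{thm:threshold}
If Assumptions \ref{ass:IV}--\ref{ass:LU}, \ref{ass:hazard} and \ref{ass:markov} hold, then the sharp identified set of $\bar\psi_T$ is an interval whose endpoints converge to
\[
\min_kb_k^-\qquad\text{and}\qquad\max_kb_k^+.
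\]
For $0<\gamma<\infty$ we have $0<b_k^-<\bar y_k<b_k^+<1$. Hence the limiting bounds are informative if and only if $\gamma<\infty$. They are a point if and only if $\gamma=0$ and all $\bar y_k$ coincide.
\end{theorem}

The proof, in Appendix \ref{app:threshold}, matches a large deviation bound with an explicit coupling. In all three regimes, the bounds of Proposition \ref{prop:bench} equal $[0,1]$ at every late date, so they cannot detect the threshold.

Survival curves $S_t=(1+at)^{-\beta}$, which arise from constant hazards with gamma frailty, have $\gamma=0$. For the Weibull curve $S_t=\exp(-at^\beta)$, we have $\gamma=0$ if $\beta<1/2$, $\gamma=a^2/2$ if $\beta=1/2$, and $\gamma=\infty$ if $\beta>1/2$. For small $\gamma$, expanding \eqref{eq:root} gives
\[
b_k^\pm=\bar y_k\pm\sigma_k\sqrt\gamma+O(\gamma),
\]
where $\sigma_k^2=K_k''(0)$ is the long-run variance of chain $k$.

The theorem also shows that the squared logarithm in Theorem \ref{thm:main} cannot be replaced by a function of smaller order. Take independent fair coins, $m=T$ and $0<\gamma<\infty$. Then $\Lambda_T^2\sim2\gamma T$ and $I_t^m=\{1/2\}$, yet $\bar\psi_T$ can stay away from $1/2$.

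\section{Removing Latent Unconfoundedness}\label{sec:noLU}

This section drops Assumption \ref{ass:LU} and changes the design. Fix dates $1=t_0<t_1<\dots<t_m\le T$. For $j$ drawn uniformly from $\{1,\dots,m\}$, the experiment is followed through date $t_{j-1}$, and the target is $\theta_{t_j}$. With $t_j=9^j$, for instance, the target date is always nine times the length of the experiment.

We assume that, for each $j$, the event $A_{t_j}$ is determined by the treated record through $t_{j-1}$, as it is in Park and Sasaki. For any single $j$ there are then no informative bounds. Each survivor has one unobserved outcome at $t_j$, and it can be set to zero or one freely.

Let $H_j^w=(X,R_1(w),\dots,R_{t_{j-1}}(w))$, and put
\[
\pi_j^w=\P(W=w|H_j^w),\qquad \nu_j^w=\E[Y_{t_j}\one\{W=w\}|H_j^w].
\]
For a tuning constant $\kappa\in(0,1]$, define
\[
\underline\mu_j^w=\frac{\nu_j^w}{\pi_j^w+\kappa(1-\pi_j^w)},\qquad
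\overline\mu_j^w=\frac{\nu_j^w+\kappa(1-\pi_j^w)}{\pi_j^w+\kappa(1-\pi_j^w)},
\]
\[
\Theta_j=\Big[\,\E[\underline\mu_j^1|A_{t_j}]-U_{t_j}[\overline\mu_j^0],\ \ \E[\overline\mu_j^1|A_{t_j}]-L_{t_j}[\underline\mu_j^0]\,\Big].
\]

\begin{theorem}\label{thm:noLU}
In this design, under Assumptions \ref{ass:IV} and \ref{ass:EV}, the interval $\Theta_j$ is identified when the experiment ends at $t_{j-1}$, and
\[
\frac1m\sum_{j=1}^m\dist(\theta_{t_j},\Theta_j)^2\le\Delta:=\frac8m\Big(1+\log_2\frac{S_1}{S_T}\Big)\log\frac{e}{\kappa S_T}.
\]
\end{theorem}

The proof is in Appendix \ref{app:noLU}. By Markov's inequality, $\Theta_j$ widened by $\sqrt{\Delta/\alpha}$ on each side covers $\theta_{t_j}$ with probability at least $1-\alpha$ over the draw of $j$. No bound on the strength of confounding is assumed.

Overlap affects only the width, and only through identified quantities. If $\pi_j^0,\pi_j^1\ge\eta$ and the observational forecast $\nu_j^0/\pi_j^0$ lies in $[a,b]$, then $\Theta_j$ has width at most $b-a+3\kappa/\eta$. If this holds for all $j$ with $b-a<1$, and $S_T$ stays away from zero, the widened interval is informative for small $\kappa$ and large $m$. The cost is that a design with large $m$ must allow long experiments.

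\section{Summary}

This paper describes what combined data reveal about the ATETS at most dates of a long panel when the dependence between treated and untreated outcomes is unrestricted. Under internal validity, external validity and latent unconfoundedness, with a survivor share bounded away from zero, the answer is given by trimming forecasts. When survivors vanish regularly and untreated outcomes follow a finite mixture of positive Markov chains, the limiting sharp bounds on the time-averaged effect depend on attrition only through the hazard times the cumulative hazard. Estimation remains open, since forecasts of order $m$ condition on up to $2^{m-1}$ histories in each cell.

\appendix
\section*{Appendix}
\section{Mathematical Proofs}

\subsection{Proof of Proposition \ref{prop:bench}}\label{app:bench}
\begin{proof}
Part (i): Assumptions \ref{ass:IV} and \ref{ass:EV} give
\begin{equation}\label{eq:subtract}
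\P(R_1(w)=z,W\ne w|X)=\P(R_1=z|W=w,X,G=E)-\P(R_1=z,W=w|X).
\end{equation}
Thus the law of $(C,R_1(w))$ is identified. By Assumption \ref{ass:LU}, the law of $R(w)$ given $(C,R_1(w))$ equals the observed law given $(X,R_1)$ and $W=w$. The data and the assumptions involve each $R(w)$ separately, so changing the coupling given $C$ affects neither.

Part (ii): Apply the Fr\'echet--Hoeffding bounds to $\P(Y_t(0)=1,A_t|C=c)$. By part (i), they can be attained in all cells at once.
\end{proof}

Below we construct couplings of $\tau$ and $(Y_t(0))_t$ given $C$. Each extends to the full records by drawing $R(1)$ given $(C,\tau)$ and $R(0)$ given $(C,(Y_t(0))_t)$ from their identified laws.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:nested}
Let $\P$ and $\Q$ be probability measures with $\Q\ge\kappa\P$ for some $\kappa\in(0,1]$. Let $V_1,\dots,V_m\in[0,1]$ be adapted to a filtration $(\mathcal F_j)_{j=0}^m$, and put $\varepsilon_j=V_j-\E_\Q[V_j|\mathcal F_{j-1}]$. Let $F_1\supset\dots\supset F_m$ be any events, not necessarily adapted, with $f_j=\P(F_j)>0$. Then
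\[
\sum_{j=1}^m\big(\E_\P[\varepsilon_j|F_j]\big)^2\le2\Big(1+\log_2\frac{f_1}{f_m}\Big)\log\frac e{\kappa f_m}.
\]
\end{lemma}
\begin{proof}
Group the indices by the value of $\lfloor\log_2(f_1/f_j)\rfloor$. There are at most $1+\log_2(f_1/f_m)$ groups, and each consists of consecutive indices. Fix a group $\{p,\dots,q\}$, so that $f_p/f_j\le2$ within it. Let $d_j=\E_\P[\varepsilon_j|F_j]$ and $\beta=\sum_{j=p}^qd_j^2$. It suffices to prove $\beta\le2\log(e/(\kappa f_p))$, and we may assume $\beta>0$.

Define
\[
a_j=d_jf_p/f_j,\qquad M_i=\sum_{j=p}^ia_j\varepsilon_j,\qquad M^*=\max\{0,M_p,\dots,M_q\}.
\]
Because the events are nested, $\sum_{j=p}^qa_j\varepsilon_j\one_{F_j}$ vanishes outside $F_p$ and equals one of the $M_i$ at each point of $F_p$. Its $\P$-expectation is $f_p\beta$. Therefore
\begin{equation}\label{eq:beta}
\beta\le\E_\P[M^*|F_p].
\end{equation}
Given $\mathcal F_{j-1}$, the variable $\varepsilon_j$ has $\Q$-mean zero and lies in an interval of length one. By Hoeffding's lemma, $\exp(\lambda M_i-\lambda^2\sum_{j=p}^ia_j^2/8)$ is a $\Q$-supermartingale. Since $\sum_{j=p}^qa_j^2\le4\beta$, Ville's maximal inequality with $\lambda=x/\beta$ gives
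\[
\Q(M^*\ge x)\le\exp(-x^2/(2\beta))\qquad\text{for }x>0.
\]
Hence $Z=(M^*)^2/(2\beta)$ satisfies $\P(Z>z|F_p)\le\min\{1,e^{-z}/(\kappa f_p)\}$. Integrating over $z$ yields $\E_\P[Z|F_p]\le\log(e/(\kappa f_p))$. By \eqref{eq:beta} and Jensen's inequality, $\beta^2\le2\beta\log(e/(\kappa f_p))$, as required.
\end{proof}

\begin{proof}[Proof of the theorem]
Fix a coupling. For a given draw of dates, let $d_t=\E[Y_t(0)-\mu_t|A_t]$. By \eqref{eq:trim}, $\psi_t-d_t$ lies in $[L_t[\mu_t],U_t[\mu_t]]$. Averaging over draws shows that $\psi_t-\E^*d_t\in I_t^m$, so $\dist(\psi_t,I_t^m)^2\le\E^*d_t^2$.

For $t\in B_j$, the number $d_t$ depends on the draw only through $t_1,\dots,t_{j-1}$. Thus $\sum_{t\in B_j}\E^*d_t^2=|B_j|\,\E^*d_{t_j}^2$. Since $|B_j|\le2T/m$,
\[
\frac1T\sum_t\dist(\psi_t,I_t^m)^2\le\frac2m\,\E^*\sum_{j=1}^md_{t_j}^2.
\]
For each draw, apply Lemma \ref{lem:nested} with $\Q=\P$, $\kappa=1$, $V_j=Y_{t_j}(0)$, $\mathcal F_j=\sigma(C,V_1,\dots,V_j)$ and $F_j=A_{t_j}$. As $S_T\le S_{t_m}\le S_{t_1}\le S_1$, the claim follows.
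\end{proof}

\subsection{Proofs of Theorem \ref{thm:sharp} and Corollary \ref{cor:complete}}\label{app:sharp}
\begin{proof}
Fix a draw of dates and a block $B_j$. In each cell, $H_j$ takes at most $2^{m-1}$ values. Choose an ordering of these values in each cell, and build a coupling as follows.

Given $C=c$, draw $\xi$ uniformly on $(0,1)$. Divide $(0,1)$ into consecutive intervals, one for each value of $H_j$ in the chosen order, with lengths equal to their conditional probabilities. Let $H_j$ be the value whose interval contains $\xi$. Set $A_t=\{\xi\le s_t(c)\}$ for all $t$. Draw the untreated path from its law given $H_j$, conditionally independently of $\xi$.

Under this coupling, for every $t\in B_j$,
\[
\psi_t=\E[\mu_t\one\{\xi\le s_t(C)\}]/S_t.
\]
This equals $U_t[\mu_t]$ if the orderings list $\mu_t$ in decreasing order, and $L_t[\mu_t]$ if they list it in increasing order. Ranging over blocks and orderings gives at most $N_m$ paths $\psi^n\in\Psi$. At every date, each of the two trimmed means is attained by one of these paths. Therefore
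\[
\max\big\{\dist(L_t[\mu_t],J_t),\ \dist(U_t[\mu_t],J_t)\big\}\le\sum_n\dist(\psi_t^n,J_t).
\]
The average of the right side over $t$ is at most $N_m\delta(J)$. Averaging over draws and using the convexity of $\dist(\cdot,J_t)$ proves the theorem.

Part (i) of the corollary follows from Theorem \ref{thm:main} and the Cauchy--Schwarz inequality. For part (ii), let $m_T\to\infty$ so slowly that $N_{m_T}\delta(J)\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:point}}\label{app:point}
\begin{proof}
The conditionally independent coupling generates $\psi^0$, so $\psi^0\in\Psi$.

Sufficiency: Let $\Sigma_c$ be the covariance matrix of $(Y_t(0))_t$ in cell $c$. By \eqref{eq:cov}, its Frobenius norm is $o(T)$, and hence so is its operator norm $\|\Sigma_c\|$. For any event $F$, let $v_t=\Cov(Y_t(0),\one_F|C=c)$. Then
\[
\|v\|^2=\Cov\Big(\sum_tv_tY_t(0),\one_F\,\Big|\,C=c\Big)\le\tfrac12\|v\|\,\|\Sigma_c\|^{1/2}.
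\]
Thus $T^{-1}\sum_t|v_t|\to0$ uniformly in $F$.

For $t\in B_j$, the quantity $\E[\,|\mu_t-p_t(c)|\mid C=c]$ is the sum of $|\Cov(Y_t(0),\one_F|C=c)|$ over the at most $2^{m-1}$ atoms $F$ of $H_j$ in cell $c$. Both trimmed means of $\mu_t$ lie within $\E|\mu_t-p_t(C)|/\eta$ of $\psi_t^0$. So, for fixed $m$, the average distance from the endpoints of $I_t^m$ to $\psi_t^0$ tends to zero. Theorem \ref{thm:main} then gives
\[
\limsup_{T\to\infty}\ \sup_{\psi\in\Psi}\frac1T\sum_t|\psi_t-\psi_t^0|=O(m^{-1/2}),
\]
and we let $m\to\infty$.

Necessity: Fix a cell $c$ and a date $u$ with $p=p_u(c)\in(0,1)$. In cell $c$, use the coupling of Appendix \ref{app:sharp} with $Y_u(0)$ in place of $H_j$, listing the value one first. Use the independent coupling in the other cells. The regression of $Y_t(0)$ on the binary $Y_u(0)$ is linear, so
\[
\psi_t-\psi_t^0=\frac{\P(C=c)}{S_t}\cdot\frac{\Cov(Y_t(0),Y_u(0)|C=c)}{p(1-p)}\cdot\big(\min\{p,s_t(c)\}-p\,s_t(c)\big).
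\]
For $t\ge2$, the last factor is at least $\eta p(1-p)$. The diameter of $\Psi$ is therefore at least $\eta^2T^{-1}\sum_{t\ge2}|\Cov(Y_t(0),Y_u(0)|C=c)|$. This also holds trivially when $p\in\{0,1\}$. Averaging over $u$ shows that a vanishing diameter implies \eqref{eq:cov}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\begin{lemma}\label{lem:alloc}
Let $\mathcal E_1,\dots,\mathcal E_T$ be events determined by the untreated path, with $\P(\mathcal E_t|C=c)\ge s_t(c)$ for all $t$ and $c$. Then some coupling has $\{\tau=t\}\subset\mathcal E_t$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Work in one cell, and adjoin an independent uniform variable so that the space has no atoms. Choose the events $\{\tau=T\},\{\tau=T-1\},\dots$ in this order. When $t$ is reached, mass $s_{t+1}(c)$ has been used, where $s_{T+1}(c)$ is read as zero. The unused part of $\mathcal E_t$ has mass at least $s_t(c)-s_{t+1}(c)$, which is the mass required. Assign $\tau=0$ to what remains at the end.
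\end{proof}

\begin{proof}[Proof of the theorem]
The identified set is an interval because $\Psi$ is convex. We treat the upper endpoint. The lower one follows on replacing $Y_t(0)$ by $1-Y_t(0)$, which replaces $K_k(v)$ by $v+K_k(-v)$. If $\gamma<\infty$, then $h_t\to0$ and $\Lambda_{t+1}-\Lambda_t=h_t(1+o(1))$. Hence $\Lambda_{t+1}^2-\Lambda_t^2\to2\gamma$, and
\begin{equation}\label{eq:growth}
\Lambda_t^2/t\to2\gamma.
\end{equation}

\medskip\noindent
\emph{Step 1: The rate function.} Fix a chain and drop the index $k$. By the Perron--Frobenius theorem, for each fixed $v$,
\begin{equation}\label{eq:PF}
\log\E\Big[\exp\Big(v\sum_{i=1}^nY_{u+i}(0)\Big)\,\Big|\,Y_u(0)=y\Big]=nK(v)+O(1)
\end{equation}
uniformly in $n$, $u$ and $y$. The function $K$ is real analytic, convex and $1$-Lipschitz, with $K(0)=0$ and $K'(0)=\bar y$. Since the transition probabilities are positive, $K(v)/v$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. So $K$ is not affine and, being analytic, is strictly convex.

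Let $\Phi(\lambda)=\int_0^\lambda K(v)v^{-1}dv$. Its derivative $K(\lambda)/\lambda$ increases strictly from $0$ to $1$. Its Legendre transform $\Phi^*$ is therefore continuous and strictly convex on $(0,1)$, has its minimum $0$ at $\bar y$, and satisfies
\[
\Phi^*(K(\lambda)/\lambda)=K(\lambda)-\Phi(\lambda).
\]
The right side has derivative $(\lambda K'(\lambda)-K(\lambda))/\lambda$. The numerator is positive for $\lambda\ne0$ and increases as $\lambda$ moves away from zero. Hence $K-\Phi$ increases strictly to infinity in both directions from zero. For $0<\gamma<\infty$, this proves the claim about the roots of \eqref{eq:root}, and shows that $\Phi^*(b^\pm)=\gamma$ with $0<b^-<\bar y<b^+<1$.

\medskip\noindent
\emph{Step 2: Large deviations when $0<\gamma<\infty$.} Define
\[
Z_t=\sum_{i=0}^{t-1}\frac{S_t}{S_{t-i}}\,Y_{t-i}(0).
\]
By \eqref{eq:growth}, $h_t\sim\sqrt{\gamma/(2t)}$. Thus $h_u/h_t\to1$ uniformly over $0\le t-u\le M/h_t$ for each fixed $M$. Also, there is $u_0$ such that $h_u\ge h_t/2$ for $u_0\le u\le t$. It follows that
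\[
\max_{i\le M/h_t}\Big|\frac{S_t}{S_{t-i}}-e^{-h_ti}\Big|\to0,\qquad
\frac{S_t}{S_{t-i}}\le2e^{-h_ti/2}\quad\text{for all }i<t\text{ and large }t.
\]
In particular, $h_tZ_t$ is bounded by a constant.

Let $g$ be a compactly supported step function with $\int_0^\infty|g(x)-e^{-x}|dx\le\epsilon$. The last display gives $h_t\sum_i|S_t/S_{t-i}-g(h_ti)|\le\epsilon+o(1)$. Replacing the weights in $Z_t$ by $g(h_ti)$ therefore changes $h_t\log\E e^{\lambda Z_t}$ by at most $|\lambda|\epsilon+o(1)$. After this replacement, apply \eqref{eq:PF} successively to the finitely many steps of $g$. The limit is $\int_0^\infty K(\lambda g(x))dx$. Since $K$ is $1$-Lipschitz, letting $\epsilon\to0$ yields, for each chain and any initial distribution,
\[
h_t\log\E e^{\lambda Z_t}\to\int_0^\infty K(\lambda e^{-x})\,dx=\Phi(\lambda)\qquad\text{for all }\lambda\in\mathbb R.
\]
The G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) states that, when such a limit is finite and differentiable on $\mathbb R$, the variables $h_tZ_t$ satisfy a large deviation principle with speed $1/h_t$ and rate $\Phi^*$. Hence, in every cell,
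\begin{equation}\label{eq:LD}
h_t\log\P(h_tZ_t>x\mid\text{chain }k,\ C=c)\to-\Phi_k^*(x)\qquad\text{for }\bar y_k<x<1.
\end{equation}

\medskip\noindent
\emph{Step 3: The bound when $0<\gamma<\infty$.} For $t<T$ we have $\P(\tau=t)=h_tS_t$. Changing the order of summation, every coupling satisfies
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\psi_t=\sum_{t=1}^T\frac{\E[Z_t\one\{\tau=t\}]}{S_t}=\sum_{t<T}\E[h_tZ_t|\tau=t]+O(\sqrt T).
\end{equation}
Here the last term is $\E[Z_T|\tau=T]=O(1/h_T)$, and terms with $h_t=0$ are read as zero. Both $h_t\log S_t$ and $h_t\log(h_tS_t)$ tend to $-\gamma$. Let $b=\max_kb_k^+$.

Take $x\in(b,1)$. Then $\Phi_k^*(x)>\gamma$ for all $k$, so \eqref{eq:LD} gives
\[
\P(h_tZ_t>x|\tau=t)\le\frac{\P(h_tZ_t>x)}{h_tS_t}\to0.
\]
The ratio depends on neither $T$ nor the coupling. Since $h_tZ_t$ is bounded, \eqref{eq:sum} shows that $\limsup_T\sup_\Psi\bar\psi_T\le x$.

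Now take $k$ with $b_k^+=b$, and take $x\in(\bar y_k,b)$. Then $\Phi_k^*(x)<\gamma$, and chain $k$ has positive weight in every cell. By \eqref{eq:LD}, for all $t$ beyond some $t_*$ and all $c$,
\[
\P(h_tZ_t>x|C=c)\ge S_t/\P(C=c)\ge s_t(c).
\]
Apply Lemma \ref{lem:alloc} with $\mathcal E_t=\{h_tZ_t>x\}$ for $t\ge t_*$, and with $\mathcal E_t$ the whole space otherwise. By \eqref{eq:sum}, $\liminf_T\sup_\Psi\bar\psi_T\ge x$. Letting $x\to b$ from both sides settles this case.

\medskip\noindent
\emph{Step 4: The case $\gamma=0$.} Take $m=\lceil\Lambda_T\sqrt T\rceil$. By \eqref{eq:growth}, $m/T\to0$ and $\Lambda_T^2/m\to0$, so the bound in Theorem \ref{thm:main} tends to zero. Let $\rho\in(0,1)$ bound the moduli of the second eigenvalues of the $P_k$. If $t$ is the $i$-th date of its block, the Markov property puts $\mu_t$ within $\rho^{i-1}$ of $[\min_k\bar y_k,\max_k\bar y_k]$. The same is then true of $I_t^m$. These distances average to at most $m/(T(1-\rho))$, which tends to zero. Hence $\limsup_T\sup_\Psi\bar\psi_T\le\max_k\bar y_k$.

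Conversely, fix $k$ and choose $t_*$ such that, in every cell, $s_{t_*}(c)$ is at most the weight of chain $k$. Couple $\tau$ with the chain label so that $\tau\ge t_*$ implies label $k$. Draw the path independently of $\tau$ given the label and the cell. Then $|\psi_t-\bar y_k|\le\rho^{t-1}$ for $t\ge t_*$, so $\bar\psi_T\to\bar y_k$.

\medskip\noindent
\emph{Step 5: The case $\gamma=\infty$.} Let $p$ be the smallest entry of the matrices $P_k$, and let $\ell_t=\lfloor\Lambda_t/(2\log(1/p))\rfloor$. Define
\[
\mathcal E_t=\{Y_u(0)=1\text{ for all }u\text{ with }\max\{1,t-\ell_t\}<u\le t\}.
\]
For $t$ beyond some $t_*\ge2$, we have $\P(\mathcal E_t|C=c)\ge p^{\ell_t}\ge\sqrt{S_t}\ge s_t(c)$. Apply Lemma \ref{lem:alloc}, again with the whole space for $t<t_*$. Since $\ell_t$ is nondecreasing, $t_*\le u\le\tau<u+\ell_u$ implies $Y_u(0)=1$. Thus, for $t_*\le u\le T$,
\[
\psi_u\ge1-e^{-z_u},\qquad\text{where }z_u=\Lambda_{u+\ell_u}-\Lambda_u.
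\]
Let $\gamma_u=\inf_{t\ge u}h_t\Lambda_t$, which tends to infinity. From $\Lambda_{t+1}^2-\Lambda_t^2\ge2h_t\Lambda_t$ we get $z_u(2\Lambda_u+z_u)\ge2\gamma_u\ell_u$. Hence
\[
z_u\ge\min\{\Lambda_u,\ 2\gamma_u\ell_u/(3\Lambda_u)\}\to\infty,
\]
and $\sup_\Psi\bar\psi_T\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noLU}}\label{app:noLU}
\begin{proof}
Equation \eqref{eq:subtract}, applied to the record through $t_{j-1}$, identifies the law of $(W,H_j^w)$. This gives $\pi_j^w$ and $s_{t_j}(\cdot)$. Further, $\nu_j^w=\pi_j^w\E[Y_{t_j}|W=w,H_j^w]$ is identified, being zero where $\pi_j^w=0$. So $\Theta_j$ is identified.

Let $\Q_w$ have $\P$-density proportional to $\one\{W=w\}+\kappa\one\{W\ne w\}$. The normalizing constant is at most one, so $\Q_w\ge\kappa\P$. The forecast under $\Q_w$ is
\[
\tilde\mu_j^w=\E_{\Q_w}[Y_{t_j}(w)|H_j^w]=\frac{\nu_j^w+\kappa\,\E[Y_{t_j}(w)\one\{W\ne w\}|H_j^w]}{\pi_j^w+\kappa(1-\pi_j^w)}.
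\]
It lies in $[\underline\mu_j^w,\overline\mu_j^w]$. By \eqref{eq:trim}, $\E[\tilde\mu_j^1-\tilde\mu_j^0|A_{t_j}]\in\Theta_j$. Writing $d_j^w=\E[Y_{t_j}(w)-\tilde\mu_j^w|A_{t_j}]$, we obtain
\[
\dist(\theta_{t_j},\Theta_j)^2\le2(d_j^1)^2+2(d_j^0)^2.
\]
For each $w$, apply Lemma \ref{lem:nested} with $\Q=\Q_w$, $V_j=Y_{t_j}(w)$, $\mathcal F_j=\sigma(X,R_1(w),\dots,R_{t_j}(w))$ and $F_j=A_{t_j}$. Adding the two bounds and dividing by $m$ completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Athey, S., Chetty, R., and Imbens, G. (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.

Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. \emph{Annals of Mathematical Statistics}, 33.

Cross, P. J. and Manski, C. F. (2002). Regressions, short and long. \emph{Econometrica}, 70.

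D'Amour, A., Ding, P., Feller, A., Lei, L., and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{Journal of Econometrics}, 221.

Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd edition. Springer.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5.

Firpo, S. and Ridder, G. (2019). Partial identification of the treatment effect distribution and its functionals. \emph{Journal of Econometrics}, 213.

Ham, J. C. and LaLonde, R. J. (1996). The effect of sample selection and initial conditions in duration models: Evidence from experimental data on training. \emph{Econometrica}, 64.

Heckman, J. J. (1981). Heterogeneity and state dependence. In \emph{Studies in Labor Markets}. University of Chicago Press.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63.

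Imbens, G., Kallus, N., Mao, X., and Wang, Y. (2025). Long-term causal inference under persistent confounding via data combination. \emph{Journal of the Royal Statistical Society, Series B}, 87.

Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. \emph{SIAM Journal on Discrete Mathematics}, 28.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies}, 76.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19.

Obradovi\'c, F. (2026). Identification of long-term treatment effects via temporal links, observational, and experimental data. arXiv:2411.04380, version of March 2026.

Park, Y. and Sasaki, Y. (2024). The informativeness of combined experimental and observational data under dynamic selection. arXiv preprint.

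Qiao, M. and Valiant, G. (2019). A theory of selective prediction. arXiv:1902.04256.

R\'enyi, A. (1958). On mixing sequences of sets. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 9.

Tabri, R. V. (2026). Sharp Fr\'echet--Hoeffding bounds under selectively incomplete observation. arXiv:2611.03075.

Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica}, 16.

Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence}, 28.

Vikstr\"om, J., Ridder, G., and Weidner, M. (2018). Bounds on treatment effects on transitions. \emph{Journal of Econometrics}, 205.

\endgroup
\end{document}
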